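# A nonmonotone trust region method with a two-sided line search and optimal complexity for objectives with Lipschitz third derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract:** Line searches are added to trust region methods in order to save subproblem solutions. We determine how much they can save in the worst case, when the model uses the exact Hessian and the subproblems are solved exactly. We construct a nonmonotone trust region method that searches along its trial steps in both directions. If the objective is bounded below and has a Lipschitz third derivative, the method finds a point with gradient norm at most $\varepsilon$ after $O(\varepsilon^{-4/3})$ subproblems and evaluations. It requires no convexity, no third derivatives and no knowledge of Lipschitz constants. On this class it improves the $O(\varepsilon^{-3/2})$ bound of cubic regularization and reaches the optimal order of third-order tensor methods. We also prove two lower bounds, in dimensions that grow with $1/\varepsilon$, for functions whose derivatives of each order $m\ge2$ are bounded independently of $\varepsilon$. A Newton trust region method that only backtracks needs $\Omega(\varepsilon^{-3/2})$ subproblems, whatever its radius and acceptance rules. Every deterministic second-order method needs $\Omega(\varepsilon^{-4/3})$ evaluations.

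**Keywords:** nonconvex optimization; trust region method; line search; nonmonotone; worst-case complexity

**Mathematics Subject Classification:** 65K05, 90C26, 90C30, 90C60

## 1. Introduction

Many problems in engineering and data fitting require the unconstrained minimization of a smooth nonconvex function. Trust region methods approach this task by repeatedly minimizing a quadratic model over a ball. These subproblems often dominate the cost, so it matters how many of them have to be solved.

Nocedal and Yuan [15] proposed to backtrack along a rejected step instead of discarding it. Nonmonotone acceptance rules [8] were later combined with this device by Gu and Mo [10]. Zhang, He, Yuan and Cao [19] added a Metropolis criterion, and named the saving in subproblems as a main advantage of their method. Their analysis concerns convergence and does not quantify this saving. This raises the question studied here: *can a line search reduce the order of the number of subproblems, and by how much?*

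Call $x$ *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$. When the Hessian is Lipschitz, cubic regularization [14] and the trust region method of Curtis, Robinson and Samadi [7] find such a point in $O(\varepsilon^{-3/2})$ iterations. This order is optimal for that class [3, 5]. Recent studies of what trust region radius rules can achieve include [16, 17].

When the third derivative is Lipschitz, Birgin et al. [1] obtained the order $\varepsilon^{-4/3}$, and Carmon et al. [3] proved that it is optimal. However, the method of [1] evaluates the third derivative tensor, and its subproblem is a nonconvex quartic polynomial. For *convex* objectives, Nesterov [13] and Doikov, Mishchenko and Nesterov [9] showed that second-order methods can attain third-order rates. For nonconvex objectives, we know of no earlier dimension-independent bound of order below $\varepsilon^{-3/2}$ for a method that evaluates only $f$, $\nabla f$ and $\nabla^2f$.

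We answer the question above for exact Hessians and exact subproblem solutions. There are three results.

**Third-Order Complexity from Quadratic Models:** We give a nonmonotone trust region method with a two-sided line search. It solves $O(\varepsilon^{-4/3})$ ordinary trust region subproblems when $f$ is bounded below and has a Lipschitz third derivative. With the same parameters, it needs $O(\varepsilon^{-3/2})$ subproblems when only the Hessian is Lipschitz (Theorem 1).

**Backtracking Does Not Improve the Order:** If the step length is restricted to $[0,1]$, then $\Omega(\varepsilon^{-3/2})$ subproblems are necessary in high dimension, even for infinitely smooth functions. This holds for every radius rule and every acceptance rule, including nonmonotone and Metropolis rules (Theorem 2).

**Optimality under Any Further Smoothness:** On the same class of functions, every deterministic second-order method needs $\Omega(\varepsilon^{-4/3})$ evaluations (Theorem 3).

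Several ingredients have precedents. Trial points on both sides of an iterate were used in [2, 18] to neutralize the cubic term in negative curvature steps. Nesterov [12] bounded the third derivative of a convex function in terms of its Hessian, and Lemma 3.4 uses a one-sided form of this idea. Taking tentative steps and returning to a stored point is the watchdog technique [6]. The proof of Theorem 3 uses the chain and resisting oracle framework of [3, 4].

Section 2 presents the method, and Section 3 proves its complexity bound. Section 4 compares it with other methods through the two lower bounds. Section 5 concludes.

## 2. New nonmonotone trust region method

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{2.1}$$

where $f$ is twice continuously differentiable. Write $g=\nabla f$ and $H=\nabla^2f$. All norms are Euclidean or induced by the Euclidean norm. The *subproblem at $(x,r)$* is

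$$\min_{d\in\mathbb R^n}\ m_x(d)=g(x)^Td+\tfrac12d^TH(x)d,\qquad\text{s.t. }\|d\|\le r.\tag{2.2}$$

Every global solution $d$ has a multiplier $\lambda\ge0$ such that

$$(H(x)+\lambda I)d=-g(x),\qquad H(x)+\lambda I\succeq0,\qquad\lambda(r-\|d\|)=0;\tag{2.3}$$

see [11]. The predicted reduction is $P=-m_x(d)\ge0$.

The method rests on two observations. First, suppose that $x+d$ is rejected because the cubic Taylor term along $d$ is large and positive. That term is negative behind $x$. As a result, one of the points $x+d$ and $x-3d$ achieves a fixed fraction of $P$, up to a fourth-order error.

Second, if both points are rejected at a suitable radius, then $P$ is small. The gradient may still be large in directions of high curvature. We remove these components by tentative steps with rapidly shrinking radii. Before each tentative step, we search far along it in both directions and solve one subproblem at the forward point. Either this gives a large decrease, or it shows that the tentative step cannot create much new gradient.

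Given a tolerance $\varepsilon>0$, define

$$\sigma=\frac{\varepsilon}{64},\qquad t_0=2^{12},\quad t_{j+1}=t_j^{4/3},\qquad s_0=8\sigma,\quad s_{j+1}=\Big(1+\frac{64}{\sqrt{t_j}}\Big)s_j.\tag{2.4}$$

The numbers $t_j$ are step lengths, and the numbers $s_j$ are tolerances.

**Algorithm 2.1.**

**Step 0.** Choose $x_0\in\mathbb R^n$, $\Delta_0>0$ and $\varepsilon>0$. Set $k:=0$.

**Step 1.** Set $R_k=f(x_k)$, $z_0=x_k$, $r_0=\Delta_k$ and $j:=0$.

**Step 2.** If $\|g(z_j)\|\le\varepsilon$, return $z_j$. Otherwise, solve the subproblem at $(z_j,r_j)$ to obtain $d_j$, $\lambda_j$ and $P_j$.

**Step 3.** (Only when $j=0$.) Let $x^+$ minimize $f$ over $\{z_0+d_0,\ z_0-3d_0\}$. If $f(x^+)\le R_k-\sigma\Delta_k$, go to Step 7.

**Step 4.** Test whether

$$\max\left\{\frac{P_j}{r_j},\ \lambda_jr_j,\ \frac{f(z_j)-R_k}{\Delta_k}\right\}\le s_j.\tag{2.5}$$

If the test fails, set $x_{k+1}=x_k$, $\Delta_{k+1}=2^{-j-1}\Delta_k$, $k:=k+1$, and go to Step 1.

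**Step 5.** Set $y_j=z_j+t_jd_j$, and solve the subproblem at $(y_j,t_jr_j)$ to obtain a step $e_j$. Let $x^+$ minimize $f$ over

$$\{z_j-t_jd_j,\ \ y_j+e_j,\ \ y_j-3e_j\}.$$

If $f(x^+)\le R_k-\sigma t_j^2r_j$, go to Step 7.

**Step 6.** Set $z_{j+1}=z_j+d_j$, $r_{j+1}=r_j/\sqrt{t_j}$, $j:=j+1$, and go to Step 2.

**Step 7.** Set $x_{k+1}=x^+$, $\Delta_{k+1}=2\Delta_k$, $k:=k+1$, and go to Step 1.

Iteration $k$ is *successful* if it ends in Step 7 and *unsuccessful* if it ends in Step 4. Its *length* is $n_k=j+1$, where $j$ is its last inner index. It solves at most $2n_k$ subproblems and uses $O(n_k)$ evaluations of $f$, $g$ and $H$.

**Remark 2.1.** The reference values $R_k$ never increase, but models are built at points $y_j$ and $z_j$ where $f$ may exceed $R_k$. Every new point has the form $x+\alpha d$, where $x$ is an earlier point, $d$ solves a subproblem at $x$, and $\alpha\in\mathbb R$.

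## 3. Convergence analysis

We work under two assumptions.

**Assumption 3.1.** *The quantity $D=f(x_0)-\inf f$ is finite.*

**Assumption 3.2.** *There are $p\in[1,3]$ and $L>0$ with the following property. For every $x$ there is a linear map $w\mapsto T_x[w]$ from $\mathbb R^n$ to the symmetric matrices such that*

$$\|H(x+w)-H(x)-T_x[w]\|\le L\|w\|^{p-1}\qquad\text{for all }w\ne0.\tag{3.1}$$

**Remark 3.1.** A Lipschitz third derivative gives $p=3$, with $T_x=\nabla^3f(x)$. A Lipschitz Hessian gives $p=2$ and a Lipschitz gradient gives $p=1$, both with $T_x=0$. Hölder continuous second or third derivatives give the intermediate values. The algorithm uses none of $p$, $L$ and $T_x$.

Integrating (3.1) along a segment yields

$$\big\|g(x+w)-g(x)-H(x)w-\tfrac12T_x[w]w\big\|\le L\|w\|^p,\tag{3.2}$$

$$\big|f(x+w)-f(x)-m_x(w)-\tfrac16w^TT_x[w]w\big|\le\tfrac12L\|w\|^{p+1}.\tag{3.3}$$

For a solution $d$ of the subproblem at $(x,r)$, we write

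$$a=-g(x)^Td,\qquad b=\tfrac12d^TH(x)d,\qquad c=\tfrac16d^TT_x[d]d.$$

Then (3.3) gives, for all real $\alpha$,

$$\big|f(x+\alpha d)-f(x)+a\alpha-b\alpha^2-c\alpha^3\big|\le\tfrac12L(|\alpha|r)^{p+1}.\tag{3.4}$$

**Lemma 3.1.** *Every solution of (2.2) satisfies*

$$P=b+\lambda r^2,\qquad 0\le a\le2P,\qquad b\le P,\qquad\lambda r^2\le2P.$$

*Proof.* By (2.3), $a=d^T(H(x)+\lambda I)d=2b+\lambda r^2\ge0$. Hence $P=a-b=b+\lambda r^2$ and $2P=a+\lambda r^2$. The inequalities follow. □

**Lemma 3.2.** *Every solution of (2.2) satisfies*

$$\min\{f(x+d),f(x-3d)\}\le f(x)-\tfrac13P+2Lr^{p+1}.$$

*Proof.* Apply (3.4) with $\alpha=1$ and $\alpha=-3$. By Lemma 3.1 and $p\le3$,

$$\begin{aligned}27f(x+d)+f(x-3d)-28f(x)&\le27(-P+c)+(3a+9b-27c)+54Lr^{p+1}\\&\le-12P+54Lr^{p+1}.\end{aligned}$$

Divide by 28 and bound the minimum by the weighted mean. □

**Lemma 3.3.** *In iteration $k$, every inner index $j$ satisfies*

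$$\sigma\le s_j\le\frac\varepsilon2,\qquad r_j\le64^{-j}\Delta_k,\qquad t_jr_j\le4^{-j}t_0\Delta_k,\qquad t_j^2r_j\ge4^jt_0^2\Delta_k.$$

*Consequently, a successful iteration satisfies*

$$f(x_k)-f(x_{k+1})\ge\sigma n_k\Delta_k.\tag{3.5}$$

*Proof.* Since $t_{j+1}\ge16t_j$, we have $64/\sqrt{t_j}\le4^{-j}$. Thus $s_j\le8\sigma e^{4/3}<32\sigma=\varepsilon/2$. When $j$ increases by one, the quantities $r_j$, $t_jr_j$ and $t_j^2r_j$ are multiplied by $t_j^{-1/2}$, $t_j^{-1/6}$ and $t_j^{1/6}$, respectively. Since $t_j^{1/6}\ge4$, the other bounds follow. The acceptance conditions in Steps 3 and 5 now give (3.5). □

The next lemma is the main step. It shows that the test (2.5) propagates without any bound on $H$ or $T_x$.

**Lemma 3.4.** *Suppose that iteration $k$ executes Step 6 at index $j$, and that $L(t_jr_j)^p\le\sigma$. Then either $z_{j+1}$ is returned, or (2.5) holds at index $j+1$.*

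*Proof.* Drop the subscript $j$, and put $H=H(z)$ and $T=T_z[d]$. The test (2.5) was passed, so

$$P\le sr,\qquad\lambda r\le s,\qquad f(z)\le R_k+s\Delta_k.$$

The hypothesis gives $L(tr)^p\le s$ and $Lr^p\le s/t$. Step 5 did not succeed, and $\Delta_k\le t^2r$. Hence

$$\min\{f(z-td),\ f(y+e),\ f(y-3e)\}\ge f(z)-2st^2r.\tag{3.6}$$

(1) *The backward point bounds the cubic term.* By (3.4), (3.6) and Lemma 3.1,

$$ct^3\le at+bt^2+\tfrac12str+2st^2r\le4st^2r.$$

Therefore

$$ct\le4sr.\tag{3.7}$$

Adding (3.4) for $\alpha=t$ and $\alpha=-t$ gives

$$f(y)+f(z-td)-2f(z)\le2bt^2+str\le3st^2r.$$

Together with (3.6), this shows that $f(y)\le f(z)+5st^2r$.

(2) *The forward subproblem bounds the negative curvature.* Let $P_y$ be the predicted reduction at $(y,tr)$. By Lemma 3.2, (3.6) and the bound on $f(y)$,

$$P_y\le3\cdot7st^2r+6str\le22st^2r.$$

By (2.3) and Lemma 3.1,

$$H(y)\succeq-\frac{2P_y}{(tr)^2}I\succeq-\frac{44s}{r}I.$$

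Moreover, (3.1) gives $\|H(y)-H-tT\|\le s/(tr)$, and (2.3) gives $H\succeq-(s/r)I$. With $\nu=45s/r$, the matrices

$$A=H+\nu I,\qquad B=H+tT+\nu I$$

are therefore positive semidefinite. By Lemma 3.1 and (3.7),

$$d^TAd\le2b+\nu r^2\le47sr,\qquad d^TBd=d^TAd+6ct\le71sr.\tag{3.8}$$

(3) *The model at the new point.* Put $z'=z+d$ and $r'=r/\sqrt t$. We have $T=(B-A)/t$ and

$$H+T=\Big(1-\frac1t\Big)A+\frac1tB-\nu I\succeq\frac{A+B}{t}-\nu I.$$

Using (3.1), (3.2) and $g(z)+Hd=-\lambda d$, we obtain

$$H(z')\succeq\frac{A+B}{t}-\frac{46s}{r}I,\qquad\Big\|g(z')-\frac{(B-A)d}{2t}\Big\|\le s+\frac st.\tag{3.9}$$

Completing squares shows that, for every $w$,

$$w^TBw+w^TBd\ge-\tfrac14d^TBd,\qquad w^TAw-w^TAd\ge-\tfrac14d^TAd.$$

Thus, for $\|w\|\le r'$, (3.8) and (3.9) give

$$-m_{z'}(w)\le\Big(s+\frac st\Big)r'+\frac{23s}{r}r'^2+\frac{118sr}{8t}\le\Big(1+\frac{39}{\sqrt t}\Big)sr'.$$

Here we used $r'/r=1/\sqrt t$ and $r/t=r'/\sqrt t$. Hence

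$$\frac{P_{j+1}}{r'}\le\Big(1+\frac{39}{\sqrt t}\Big)s\le s_{j+1}.$$

(4) *The other two terms of the test.* By Lemma 3.1 and (3.9),

$$\lambda_{j+1}r'=\frac{P_{j+1}-\frac12d_{j+1}^TH(z')d_{j+1}}{r'}\le\Big(1+\frac{62}{\sqrt t}\Big)s\le s_{j+1}.$$

Finally, (3.4) and (3.7) give

$$f(z')-f(z)\le-P+c+\tfrac12Lr^{p+1}\le\frac{5sr}{t}\le(s_{j+1}-s)\Delta_k.$$

Therefore $f(z')-R_k\le s_{j+1}\Delta_k$. □

We now define the threshold radius

$$\Delta_*=\frac1{4t_0}\Big(\frac\sigma L\Big)^{1/p}.$$

**Lemma 3.5.** *If iteration $k$ is unsuccessful, then $\Delta_{k+1}>\Delta_*$.*

*Proof.* Let $j$ be the index at which (2.5) fails.

Case 1: $j=0$. Step 3 did not succeed, so Lemma 3.2 gives $P_0\le3\sigma\Delta_k+6L\Delta_k^{p+1}$. If $L\Delta_k^p\le\sigma/6$, then $P_0\le4\sigma\Delta_k$, and Lemma 3.1 gives $\lambda_0\Delta_k\le8\sigma$. The test would then hold. Hence $L\Delta_k^p>\sigma/6$, and

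$$\Delta_{k+1}=\tfrac12\Delta_k>\tfrac1{12}(\sigma/L)^{1/p}>\Delta_*.$$

Case 2: $j\ge1$. By Lemmas 3.4 and 3.3,

$$(\sigma/L)^{1/p}<t_{j-1}r_{j-1}\le2^{-(j-1)}t_0\Delta_k=4t_0\Delta_{k+1}.\qquad\square$$

To bound the length of a single iteration, set

$$\bar\Delta=\Delta_0+\frac{2D}\sigma,\qquad M=\max_{\|x-x_0\|\le4\bar\Delta}\|H(x)\|,\qquad J=3+\log_{4/3}\log_2\Big(2+\frac{M\bar\Delta}\varepsilon\Big).$$

**Lemma 3.6.** *Every iteration is finite and has length at most $J$.*

*Proof.* The radius increases only after a successful iteration, in which case $\sigma\Delta_k\le D$. Thus $\Delta_k\le\bar\Delta$ for all $k$. Lemma 3.3 gives $\|z_j-x_k\|\le2\Delta_k$.

A success in Step 3 moves the iterate by at most $3\Delta_k$. A success in Step 5 moves it by at most $2\Delta_k+4t_jr_j\le2t_j^2r_j$. In both cases,

$$\|x_{k+1}-x_k\|\le3\big(f(x_k)-f(x_{k+1})\big)/\sigma.$$

Hence every $z_j$ lies within $3D/\sigma+2\bar\Delta\le4\bar\Delta$ of $x_0$.

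Suppose that (2.5) is passed at an index $i\ge1$. Since $\|g(z_i)\|>\varepsilon$, the step of length $r_i$ along $-g(z_i)$ shows that

$$\varepsilon r_i-\tfrac12Mr_i^2<P_i\le\tfrac12\varepsilon r_i.$$

Thus $\varepsilon<Mr_i\le M\bar\Delta/\sqrt{t_{i-1}}$. Since $\sqrt{t_{i-1}}=2^{6(4/3)^{i-1}}$, we get $i\le J-2$. The inner index increases only after the test is passed, so it never exceeds $J-1$. □

Write $\log_2^+u=\max\{0,\log_2u\}$.

**Theorem 1.** *Under Assumptions 3.1 and 3.2, Algorithm 2.1 returns an $\varepsilon$-stationary point after solving at most*

$$2^{28}\,\frac{L^{1/p}D}{\varepsilon^{(p+1)/p}}+2+2\log_2^+\frac{\Delta_0}{\Delta_*}+2J\Big(2+\log_2^+\frac{\Delta_*}{\Delta_0}\Big)\tag{3.10}$$

*subproblems. The number of evaluations of $f$, $g$ and $H$ is at most an absolute constant times (3.10). For fixed $f$, $x_0$ and $\Delta_0$, the terms after the first are $O(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

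*In particular, if $f$ is bounded below and has a Lipschitz third derivative, then $O(\varepsilon^{-4/3})$ subproblems and evaluations suffice.*

*Proof.* Consider any finite initial sequence of iterations. We bound the sum of their lengths.

By Lemma 3.5, no iteration with $\Delta_k<\Delta_*$ is unsuccessful. Also, once $\Delta_k\ge\Delta_*$, this inequality persists. Thus at most $1+\log_2^+(\Delta_*/\Delta_0)$ iterations have $\Delta_k<\Delta_*$. By Lemma 3.6, these iterations and the terminating one have total length at most $J(2+\log_2^+(\Delta_*/\Delta_0))$.

Among the remaining iterations, let $\mathcal S$ be the successful ones and $\mathcal U$ the unsuccessful ones. By (3.5),

$$\sum_{k\in\mathcal S}n_k\le\frac D{\sigma\Delta_*}.$$

Along these iterations, $\log_2(\Delta_k/\Delta_*)$ starts at a value at most $1+\log_2^+(\Delta_0/\Delta_*)$ and stays nonnegative. It increases by 1 when $k\in\mathcal S$ and decreases by $n_k$ when $k\in\mathcal U$. Hence

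$$\sum_{k\in\mathcal U}n_k\le\frac D{\sigma\Delta_*}+1+\log_2^+\frac{\Delta_0}{\Delta_*}.$$

The total length is bounded, so the algorithm terminates. Each iteration solves at most $2n_k$ subproblems and uses $O(n_k)$ evaluations. Since

$$\frac{4D}{\sigma\Delta_*}=2^{16}L^{1/p}D\Big(\frac{64}\varepsilon\Big)^{(p+1)/p}\le2^{28}\frac{L^{1/p}D}{\varepsilon^{(p+1)/p}},$$

both counts follow.

For fixed data, $\bar\Delta=O(1/\varepsilon)$, and (3.1) at $x_0$ gives $M=O(\varepsilon^{-2})$. Thus $J=O(\log\log(1/\varepsilon))$. Moreover, $\Delta_*<\Delta_0$ for small $\varepsilon$. This proves the claim about the remaining terms. □

**Remark 3.2.** Carmon et al. [3] proved the following for each integer $p\ge1$. Consider functions of unrestricted dimension with an $L$-Lipschitz $p$th derivative and initial gap at most $D$. Any algorithm needs at least $c_pL^{1/p}D\varepsilon^{-(p+1)/p}$ queries in the worst case, where $c_p>0$ depends only on $p$. This holds even if each query returns derivatives of all orders. Thus the first term of (3.10) is optimal up to a constant for $p=1,2,3$.

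## 4. Comparison with other methods

We compare methods on one class of very smooth problems. Let $\mathcal F$ consist of the pairs $(f,x_0)$, in all dimensions, such that $f\in C^\infty$ and

$$f\ge0,\qquad f(x_0)\le76,\qquad\sup_x\|\nabla^mf(x)\|\le C_m\quad(m=2,3,\dots).$$

Here the $C_m$ are absolute constants, fixed large enough for the two constructions below. On $\mathcal F$ we may take $p=3$, $L=C_4/2$ and $M\le C_2$. By Theorem 1, Algorithm 2.1 with $\Delta_0=1$ uses $O(\varepsilon^{-4/3})$ subproblems and evaluations uniformly over $\mathcal F$.

We first consider methods that only shorten their steps. A *backtracking run* is a sequence of sets with $X_0=\{x_0\}$ and

$$X_{k+1}=X_k\cup\{x+\alpha d:0\le\alpha\le1\},$$

where $x\in X_k$ and, for some $\lambda\ge0$,

$$(H(x)+\lambda I)d=-g(x),\qquad H(x)+\lambda I\succeq0.\tag{4.1}$$

The choices of $x$, $\lambda$ and $d$ are otherwise arbitrary. By (2.3), this covers Newton trust region methods with exact subproblem solutions, any radius rule, any backtracking line search and any acceptance rule, deterministic or random. It includes the framework of [19] when used with exact Hessians, and it includes cubic regularization.

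**Theorem 2.** *Let $0<\varepsilon\le10^{-4}$ and $N=\lfloor\varepsilon^{-3/2}\rfloor$. There is a pair $(f,x_0)\in\mathcal F$ in dimension $N+1$ such that, in every backtracking run, $\|g(x)\|\ge2\varepsilon$ for all $x\in X_N$.*

*Proof.* (1) *Construction.* Put $\delta=\sqrt\varepsilon$ and $\mu_i=\delta(1+i/N)$ for $1\le i\le N$. Define

$$u(y)=\int_0^ys\tanh s\,ds,\qquad\chi(y)=u'(y)^2=y^2\tanh^2y.$$

Fix a smooth, compactly supported function $\zeta$ with $|\zeta|\le10$ and $\zeta(s)=s$ on $[-1,5]$. Fix a smooth function $\psi\ge0$ with $\psi(s)=0$ for $s\le0$ and $\psi(s)=s$ for $s\ge1/12$. For $x=(\xi,y_1,\dots,y_N)$, set

$$F=75-\zeta(2\varepsilon\xi)+\sum_{i=1}^N\Big(u(y_i)-\frac{\mu_i}2y_i^2\Big),\qquad W=1+\sum_{i=1}^N\chi(y_i),\qquad f=W\psi(F/W).$$

The starting point has $\xi=0$ and $y_i=\beta:=\delta(5N)^{-N-1}$ for all $i$.

For $y\ge0$, concavity of $\tanh$ gives $u(y)\ge\frac13y^2\tanh y$. Therefore

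$$u(y)-\frac{\mu_i}2y^2-\frac16\chi(y)\ge\frac16y^2(\tanh y-3\mu_i)\ge-8\mu_i^3\ge-64\delta^3.$$

The second inequality holds because $\tanh y<3\mu_i$ implies $y<4\mu_i$. Since $N\delta^3\le1$, we have $F\ge W/6$ whenever all $y_i\ge0$. Thus $f=F$ near every such point. In particular, $f(x_0)\le76$. Clearly $f\ge0$.

(2) *Derivative bounds.* In this step, $C$ denotes constants that depend only on the order of differentiation. The derivatives of $F$ and $W$ of order at least 2 are diagonal tensors with bounded entries, so their norms are at most $C$.

We have $\chi'^2=4\chi u''^2\le C\chi$. Separating the cases $|\tanh y|\ge\mu_i$ and $|\tanh y|<\mu_i$ gives $\mu_i^2y^2\le\chi(y)+64\delta^4$. Hence

$$\|\nabla F\|^2+\|\nabla W\|^2\le CW.$$

The function $(v,w)\mapsto w\psi(v/w)$ is homogeneous of degree one, and it is linear on each side of the sector $0\le v/w\le1/12$. Its derivatives of order $\ell\ge1$ are therefore bounded by $Cw^{1-\ell}$.

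Now expand $\nabla^mf$, for $m\ge2$, by the chain rule. The terms with $\ell=1$ contain only derivatives of $F$ and $W$ of order $m$, and are bounded. Each term with $\ell\ge2$ is bounded by $CW^{1-\ell+\ell/2}\le C$. Thus $(f,x_0)\in\mathcal F$.

(3) *One step.* Consider a point with $0\le\xi\le2/\varepsilon$ and all $y_i>0$. The Hessian there is diagonal, with $\partial_\xi f=-2\varepsilon$, $\partial_\xi^2f=0$ and

$$\partial_if=y_i(\tanh y_i-\mu_i),\qquad\partial_i^2f=u''(y_i)-\mu_i.$$

Here $u''(y)=\tanh y+y\operatorname{sech}^2y$ lies in $[0,2y]$ for $y\ge0$.

Let $(d,\lambda)$ satisfy (4.1). If $\partial_i^2f+\lambda=0$, then $\partial_if=0$. This gives $\tanh y_i=\mu_i$ and hence $\partial_i^2f>0$, a contradiction. So $\partial_i^2f+\lambda>0$, and

$$0<\frac{y_i+d_i}{y_i}=\frac{\lambda+y_i\operatorname{sech}^2y_i}{\lambda-\mu_i+u''(y_i)}\le1+\frac{\mu_i}{\lambda-\mu_i+u''(y_i)}.\tag{4.2}$$

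(4) *Induction.* We claim that, for $0\le k\le N$, every point of $X_k$ satisfies

$$0\le\xi\le2\delta k,\qquad y_i>0\ \ (1\le i\le N),\qquad y_i\le\beta(5N)^k\ \ (1\le i\le N-k).\tag{4.3}$$

Since $2\delta N\le2/\varepsilon$, part (3) applies to all such points. The claim holds for $k=0$.

Suppose it holds for some $k<N$, and let $x\in X_k$. Then $u''(y_{N-k})\le2\beta(5N)^N<\delta/(2N)$. Therefore

$$\lambda>\mu_{N-k}-\frac\delta{2N}>\delta.$$

The $\xi$-component of $d$ equals $2\varepsilon/\lambda$ and lies in $(0,2\delta)$. For $i\le N-k-1$ we have $\lambda-\mu_i>\delta/(2N)$, so the ratio in (4.2) is at most $1+4N\le5N$. Thus $x+d$ satisfies (4.3) with $k+1$ in place of $k$. These conditions define a convex set containing $x$, so the whole segment satisfies them.

This proves the claim. In particular, $\partial_\xi f=-2\varepsilon$ on $X_N$. □

By Remark 2.1, the points generated by Algorithm 2.1 differ from those of a backtracking run only in that $\alpha$ may leave $[0,1]$. This freedom therefore accounts for the change of exponent from $3/2$ to $4/3$.

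We next show that further smoothness gives no further gain. A *deterministic second-order method* chooses each query point as a function of the values of $f$, $g$ and $H$ at its earlier queries. Its output counts as a query.

**Theorem 3.** *Let $0<\varepsilon\le10^{-4}$ and $N=\lfloor20^{-4}\varepsilon^{-4/3}\rfloor$. For every deterministic second-order method, there is a pair $(f,0)\in\mathcal F$ in dimension $2N$ such that none of the first $N$ queries is $\varepsilon$-stationary.*

*Proof.* (1) *Construction.* Put $\delta=20\varepsilon^{1/3}\le1$, so that $N\delta^4\le1$. For $y\in\mathbb R^N$, write $\theta_i=\tanh y_i$, and set $\theta_0=\delta/4$. Define

$$G(y)=\sum_{i=1}^N\big[\phi(y_i)-\theta_{i-1}^3(\theta_i+\delta)\big],\qquad\phi(s)=16\int_0^s\tanh^3\tau\,d\tau.$$

Each summand has bounded derivatives of every positive order. Summands whose indices have the same parity involve disjoint variables. Hence, for each $m\ge2$, $\|\nabla^mG\|$ is bounded independently of $\varepsilon$.

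We have $\phi(y_i)\ge4\theta_i^4$ and $\theta_{i-1}^3\theta_i\le(3\theta_{i-1}^4+\theta_i^4)/4$. Therefore

$$G(y)\ge\sum_{i=1}^N\big(3\theta_i^4-\delta|\theta_i|^3\big)-\theta_0^4-\delta\theta_0^3\ge-\frac{(N+5)\delta^4}{256}\ge-1.$$

Also, $G(0)\le0$.

(2) *If $y_N=0$, then $\|\nabla G(y)\|>\varepsilon$.* Suppose that $y_N=0$ and $\|\nabla G(y)\|\le\varepsilon$. With $\theta_{N+1}=0$, we have

$$\partial_iG=16\theta_i^3-(1-\theta_i^2)\big[\theta_{i-1}^3+3\theta_i^2(\theta_{i+1}+\delta)\big],\qquad1\le i\le N.$$

Let $\bar\theta=\max_{1\le i\le N}|\theta_i|$. If $\bar\theta>\delta/2$, then a maximizing index gives

$$\varepsilon\ge12\bar\theta^3-3\delta\bar\theta^2>6\bar\theta^3>\tfrac34\delta^3,$$

which is false. Hence $|\theta_i|\le\delta/2\le1/2$ for all $i$.

If $\theta_i\le\delta/16$, the formula for $\partial_iG$ now gives

$$(1-\theta_i^2)\theta_{i-1}^3\le\varepsilon+\theta_i^2\big(16\theta_i-\tfrac98\delta\big)\le\varepsilon.$$

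Thus $\theta_{i-1}^3\le4\varepsilon/3<(\delta/16)^3$, so $\theta_{i-1}\le\delta/16$. Starting from $\theta_N=0$, we reach $\theta_0\le\delta/16$, a contradiction.

(3) *Choice of coordinates.* Let $G_k$ be the sum of the first $k$ terms of $G$. It depends only on $y_1,\dots,y_k$. At a point with $y_k=\dots=y_N=0$, the remaining terms vanish together with their first and second derivatives.

When the method makes its $k$th query $w_k\in\mathbb R^{2N}$, with $k\le N$, choose a unit vector $v_k$ orthogonal to $w_1,\dots,w_k$ and $v_1,\dots,v_{k-1}$. Answer with the value, gradient and Hessian at $w_k$ of

$$x\mapsto1+G_k(v_1^Tx,\dots,v_k^Tx).$$

After $N$ queries, define $f(x)=1+G(v_1^Tx,\dots,v_N^Tx)$. By (1), $(f,0)\in\mathcal F$. Since $v_i^Tw_k=0$ for $i\ge k$, all answers agree with $f$. Since $v_N^Tw_k=0$, part (2) gives $\|\nabla f(w_k)\|>\varepsilon$ for every $k\le N$. □

**Remark 4.1.** The same function limits the number of subproblems even when line searches are free. Start from $0$ on $1+G$, take subproblem solutions of least norm, and allow arbitrary real step lengths. At a point supported on the first $k$ coordinates, the model involves only the first $k+1$ coordinates, and so does the step. Hence at least $N$ subproblems are needed.

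**Table 1.** Optimal worst-case orders on $\mathcal F$.

| Methods | Order | Upper bound | Lower bound |
|---|---|---|---|
| Steps (4.1) with $\alpha\in[0,1]$ | $\varepsilon^{-3/2}$ subproblems | [14] | Theorem 2 |
| Least-norm trust region steps with $\alpha\in\mathbb R$ | $\varepsilon^{-4/3}$ subproblems | Theorem 1 | Remark 4.1 |
| Deterministic second-order methods | $\varepsilon^{-4/3}$ evaluations | Theorem 1 | Theorem 3 |

## 5. Conclusions

For objectives that are bounded below and have Lipschitz third derivatives, a line search reduces the worst-case number of Newton trust region subproblems from order $\varepsilon^{-3/2}$ to order $\varepsilon^{-4/3}$. To obtain this gain, the search must leave the segment between the current point and the trial point. No radius rule or acceptance rule can replace that freedom. The resulting order equals that of third-order tensor methods, and no deterministic second-order method improves it under further smoothness.

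The analysis assumes exact Hessians and exact subproblem solutions, and the lower bounds use dimensions that grow with $1/\varepsilon$. The constants in (2.4) were chosen to keep the proofs short, and we make no claim about numerical performance. Inexact solutions and quasi-Newton models, such as the BFGS models of [19], are not covered.
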